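# Reconstructing Private Data from Robust Model Evaluation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a client discloses when it reports the Wasserstein adversarial loss of one model at several radii. Najafi, Mahdizadeh Sani and Farnia (2025) build federated performance certificates from such reports, and ask whether private data can be recovered from them. We prove that it can. Consider a slightly perturbed two-layer ReLU network with the squared or cross-entropy loss. From polynomially many non-adaptive queries, answered to inverse-polynomial accuracy, the server reconstructs in polynomial time the features and labels of the non-degenerate records, apart from a small fraction of the dataset. The server does not design the model, and the required width *does not depend on the number of records*. The loss curve of a fixed network can therefore reveal far more records than the network has parameters, which no gradient of comparable precision can do. The attack also works when only the network-wide curve is released. For smooth overparameterized models of any depth, we prove an information-theoretic counterpart. Finally, we show that the whole curve can be released with differential privacy, with an error below the sampling error of the certificate.

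## 1. Introduction

Federated learning (FL) keeps data on the devices that produced it. Federated evaluation applies the same principle to testing: the server sends a model, and each client returns a score. Gradients exchanged during training are known to leak data. A score appears much safer, since it is one number averaged over an entire dataset.

Consider $K$ clients, where client $k$ holds an empirical distribution $\widehat P_k$. Najafi et al. (2025) certify a model $h$ on an unseen network whose meta-distribution is close, in Wasserstein distance, to that of these clients. Their server needs only one type of query. It names a radius $\rho$, and client $k$ returns the worst loss of $h$ over the Wasserstein ball of radius $\rho$ around $\widehat P_k$. Polynomially many radii may be queried. Privacy is a main motivation for this design. Their Remark 7.3 notes that no effective attack on it is known, and they propose recoverability from these values as an open problem.

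There are good reasons to expect the design to be private. The model stays fixed and only a scalar varies between queries. The answers form a concave curve, in which all records are mixed and no direction of the feature space is visible.

**Our Contribution:** We show that this curve can be inverted. The problem is formalized in Section 3. Our main result, Theorem 4.2, is a polynomial-time reconstruction algorithm for two-layer ReLU networks. It is a smoothed result, so it applies to trained weights after a small Gaussian perturbation. The number of records affects the number and accuracy of the queries, but not the required width. This separates the result from reconstruction based on a gradient or on trained weights, where the observation has only as many coordinates as the model has parameters.

The mechanism is as follows. As the radius grows, the adversarial example of each record travels through the linear regions of the network, and each change of region creates a breakpoint in the curve. We prove that one breakpoint reveals a two-number *state* of the record before and after the change. Matching states strings the breakpoints into one chain per record. Three consecutive states in a chain identify a neuron whose hyperplane passes very close to the record, and enough such hyperplanes locate it.

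Section 5 shows that leakage is not specific to ReLU or to depth two. Section 6 gives a private replacement for the query and describes the limits of the attack. Earlier work is reviewed in Appendix A.

## 2. Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $u_+=\max\{u,0\}$, and $C$ for a universal constant that may change between occurrences. The feature space is $\mathcal X=\{z\in\mathbb R^d:|z|\le2\}$, with $d\ge2$. We use the strongly convex transportation cost of Sinha et al. (2018),
$$c\big((x,y),(z,y')\big)=\tfrac12|z-x|^2+\infty\cdot\mathbb 1(y\ne y'),$$
and denote the associated optimal transport cost by $\mathcal W_c$. The loss is either *squared*, $\ell(y,u)=\frac12(u-y)^2$ with $|y|\le1$, or *logistic* (cross-entropy), $\ell(y,u)=\log(1+e^{-yu})$ with $y=\pm1$.

Let $\widehat P$ be the empirical distribution of records $(x_i,y_i)$, $i\le n$, and let $h$ be continuous. Define
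$$Q(\rho)\triangleq\sup_{\mathcal W_c(\widehat P,P')\le\rho}\mathbb E_{P'}\,\ell(y,h(z)),\qquad \phi_i(t)\triangleq\max_{z\in\mathcal X}\Big\{\ell(y_i,h(z))-\frac{|z-x_i|^2}{2t}\Big\}.$$
The first quantity is the query value $\widehat{\mathsf{QV}}(h,\rho)$ of Najafi et al. For every $t>0$,
$$\sup_{\rho\ge0}\{Q(\rho)-\rho/t\}=\frac1n\sum_i\phi_i(t).\tag{1}$$
Indeed, integrating the definition of $\phi_i$ over a coupling gives "$\le$". Moving each $x_i$ to a maximizer $z_i$ gives equality at $\rho_t=\frac1{2n}\sum_i|z_i-x_i|^2$. Since $Q$ is non-decreasing, rounding $\rho_t$ up to a multiple of $\eta$ loses at most $\eta/t$ in (1).

## 3. Problem Definition

**Data Generation:** A client holds $n$ independent records with $|x_i|\le1$. We call them *$M$-diffuse* if each coordinate of each $x_i$ has a conditional density bounded by $M$, given the other coordinates and the label. For example, take arbitrary records and add independent uniform noise of width $1/M$ to each feature. The records need not be identically distributed.

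**Server-Client Query Policy:** The server knows $h$ and $n$. It asks for $Q(\rho)$ at the radii $\eta,2\eta,\ldots,1$. Each answer may carry an arbitrary error of size at most $\eta$. Nothing else is communicated.

**Our Problem Setup:** The server must output a list that approximates the records. We want both $1/\eta$ and the running time to be polynomial.

## 4. Reconstruction under ReLU Models

Let $\kappa$ be a condition number, and consider
$$h(z)=\sum_{j=1}^m a_j\big(\langle w_j,z\rangle+b_j\big)_+,\qquad (w_j,b_j)\sim\mathcal N\big((\bar w_j,\bar b_j),s^2I\big)\ \text{independently}.\tag{2}$$
The base parameters are arbitrary subject to $|\bar w_j|\le1$ and $|\bar b_j|\le2$, and $1/\kappa\le s\le1$. As in smoothed analysis (Spielman and Teng, 2004), the perturbation rules out degenerate configurations.

**Definition 4.1.** The model is *regular* if it is $\kappa$-Lipschitz on $\mathcal X$, $|h|\le\log\kappa$ on $\mathcal X$, and $\max_j|w_j|\le\kappa$. A record $(x,y)$ is *exposed* if

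- $|\nabla_x\ell(y,h(x))|\ge1/\kappa$, and
- for each sign, at least $m/\kappa$ neurons have $a_j$ of that sign and $|\langle\bar w_j,x\rangle+\bar b_j|\le s$.

Thus the loss is not flat at an exposed record, and the hyperplanes of the network do not avoid it. The second condition is typical when the biases are spread over $[-2,2]$ and $s\gg1/\kappa$. It holds everywhere at a centered Gaussian initialization with balanced signs.

**Theorem 4.2 (Reconstruction).** *There are universal constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\max\{d,\kappa_0\}$, let $M\ge\max\{m,n\}$ be an integer, and let $h$ be as in (2), with*
$$m\ge\kappa^{200},\qquad 1/M\le|a_j|\le\kappa^{-200}.$$
*Let the loss be squared or logistic. Let the records be $M$-diffuse and independent of the perturbation. Given answers with $\eta=M^{-C}$, Algorithm 1 runs in time polynomial in $M$. With probability at least $\mathbb P(h\text{ is regular})-1/\kappa$, its output satisfies both of the following:*

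1. *All but at most $n/\kappa$ entries lie within $m^{-0.9}$ of distinct records $(x_i,y_i)$.*
2. *These records include all but at most $n/\kappa$ of the exposed records.*

The algorithm and proof are in Appendix C. The bound on $|a_j|$ accommodates both usual scalings, $|a_j|\asymp1/m$ and $|a_j|\asymp1/\sqrt m$. If $n<\kappa$, every exposed record is recovered and no entry is false.

The idea is easiest to see for the squared loss. While the maximizer stays in one face of the hyperplane arrangement of $h$,
$$t\phi_i(t)=\frac{tE^2}{2(1-Bt)}-\frac{r^2}{2}.$$
Here $r$ is the distance from $x_i$ to the affine hull of the face, $B$ is the squared slope of $h$ along it, and $E$ is the residual at the projection of $x_i$. At an isolated breakpoint of $\sum_it\phi_i(t)$, all other records are analytic. The jumps of a few derivatives therefore determine the old and new states $(B,E)$. When the maximizer reaches the hyperplane of neuron $j$, slides along it and leaves, the three values $B_0,B_*,B_1$ satisfy
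$$|a_j||w_j|=\sqrt{B_0-B_*}-\sqrt{B_1-B_*}.\tag{3}$$
The left side is public, and identifies $j$. The logistic loss has no such rational formula. Appendix B handles it through complex singularities.

Hiding the individual reports does not prevent the attack.

**Corollary 4.3 (Network-wide leakage).** *Suppose $K$ clients hold equally many records, $n$ in total, and the server sees only*
$$U(\rho)\triangleq\sup\Big\{\frac1K\sum_kQ_k(\rho_k):\ \rho_k\ge0,\ \frac1K\sum_k\rho_k\le\rho\Big\}.$$
*Then Theorem 4.2 holds for the pooled records, with $U$ in place of $Q$.*

The curve $U$ is the Wasserstein certificate of Najafi et al. (Theorem 6.3) without its finite-$K$ corrections.

## 5. Identifiability under Smooth Models of Any Depth

Now let $h(z)=\langle a,\varphi(z)\rangle$, where $\varphi:\mathcal X\to\mathbb R^m$ is any feature extractor such that $|\varphi|\le\kappa$ and both $\varphi$ and $D\varphi$ are $\kappa$-Lipschitz. Only the last layer is random. Its coordinates are independent with densities at most $M$, and $|a|\le\kappa$. The features of the records lie in a known $1/\kappa$-separated subset $\mathcal U$ of the unit ball, such as a quantization grid.

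**Theorem 5.1.** *Let the loss be logistic, $\kappa\ge\max\{d,\kappa_0\}$ and $M\ge\max\{\kappa,m,n\}$. Suppose the Gram matrix of $\varphi$ has smallest eigenvalue at least $1/M$ on every $\kappa^{-13}/(nd)$-separated set of at most $2n^2d$ points. Put $\eta=M^{-C}$. With probability at least $1-1/M$, the following holds simultaneously for all distinct $n$-element multisets $D,D'$ of $\mathcal U\times\{\pm1\}$ whose records satisfy $|\nabla_x\ell(y,h(x))|\ge1/\kappa$:*
$$|Q_D(\rho)-Q_{D'}(\rho)|>2\eta\quad\text{for some }\rho\in\eta\mathbb N\cap[\kappa^{-19},1].$$

The proof is in Appendix D. Exhaustive search therefore recovers every such dataset exactly, even one chosen after the model. The eigenvalue assumption is an overparameterization condition of the kind used to analyze training (Du et al., 2019). Appendix D verifies it for a smooth bi-Lipschitz network followed by a random layer of polynomial width. Unlike Theorem 4.2, this result needs the width to grow with $n$.

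## 6. Privacy, Precision, and Scope

The leakage can be removed cheaply. The next result combines Wasserstein duality with the tree mechanism of Dwork et al. (2010) and Chan et al. (2011).

**Theorem 6.1 (Private release).** *Let $\ell(y,h(z))$ be any upper semi-continuous loss with values in $[0,1]$, and let $0<\rho_0<\rho_1$. Let $G$ be the smallest power of two that is at least $1+2n\log(n\rho_1/\rho_0)$. With $\epsilon$-differential privacy for each record, a client can release a concave function $Q^{\rm priv}$ such that, with probability at least $1-\delta$, for all $\rho\in[\rho_0,\rho_1]$,*
$$0\le Q^{\rm priv}(\rho)-Q(\rho)\le\frac1n+\frac{4(1+\log_2G)^2\log(2G/\delta)}{n\epsilon}.$$

Suppose each client uses this release with failure probability $\delta/K$. With probability $1-\delta$, the certificate of Najafi et al. does not decrease, so it remains valid. It increases by at most the average of these errors, which is $\widetilde O(K^{-1}\sum_k1/(n_k\epsilon))$ for $\epsilon\le1$. Its sampling error already contains $K^{-1}\sum_kn_k^{-1/2}$.

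**Remark 6.2 (Necessary precision).** For a loss in $[0,1]$, a client can answer all queries in $[\rho_0,\rho_1]$ to accuracy $\eta$ while disclosing only $O(\eta^{-1/2}\log(2\rho_1/\rho_0))$ bits. An attack that extracts $\Omega(n)$ bits therefore needs $\eta=\widetilde O(n^{-2})$. A polynomial dependence of $1/\eta$ on $n$ is unavoidable in Theorem 4.2.

Both statements are proved in Appendix E.

**Remark 6.3 (Scope).** Our exponents are large and not optimized. We do not claim an attack at floating-point precision or at currently deployed widths. We treat $Q$ as an oracle, as the query policy does. Algorithm 1 draws its information from radii of order at most $\kappa^{14}/m^2$. The policy of Najafi et al. permits these radii, although their own program queries only $\rho\ge\varepsilon/K$, where $\varepsilon$ is the meta-shift radius. Refusing small radii would stop this particular algorithm. The radii in Theorem 5.1 are bounded below independently of $m$ and $n$.

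## 7. Conclusion

Adversarial loss queries do not provide privacy by themselves. In a smoothed model, the curve of one two-layer network reveals arbitrarily many records in polynomial time, and the curves of smooth overparameterized networks determine their data. One private release removes the problem at a lower-order statistical cost. Efficient reconstruction for deep networks, and the optimal width and precision, remain open.

## Impact Statement

This work identifies a privacy failure in a proposed evaluation interface and supplies a remedy. Systems that report robust losses at many radii should use a formal privacy mechanism.

## A. Complementary Review of Previous Works

### A.1. Reconstruction from Gradients and Weights

Zhu et al. (2019) demonstrated gradient inversion empirically. The closest provable result is that of Wang et al. (2023), who recover $\widetilde O(d^{1/4})$ linearly independent records from one gradient of a random network. Dimitrov et al. (2024) invert batches exactly, in time exponential in the batch size. Boenisch et al. (2023) study servers that manipulate the weights, and Diana et al. (2026) study verifiable inversion. Haim et al. (2022) and Tansley et al. (2026) reconstruct from trained parameters.

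At inverse-polynomial precision, a gradient or parameter vector of (2) holds $O(md\log M)$ bits. No method based on one such vector can recover an arbitrary number of records at a fixed width.

### A.2. Reconstruction from Scalar Answers

Dinur and Nissim (2003) reconstruct a database from noisy linear queries. Aggarwal et al. (2021) recover labels from log-loss scores of specially designed predictions. In both works the attacker chooses the function being averaged. Here the attacker chooses only a radius.

### A.3. Origins of the Techniques

Locating ReLU kinks by finite differences comes from model extraction (Carlini et al., 2020; Rolnick and Kording, 2020), where the inputs are known and the weights are secret. For the squared loss, reading the states is a two-term Prony problem. The proof of Theorem 5.1 is a quantitative generic-embedding argument in the spirit of Sauer et al. (1991). We are not aware of earlier work that separates an aggregate robustness curve into individual records.

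## B. Reading Two States from One Breakpoint

Let $\ell_0(u)=u^2/2$ or $\ell_0(u)=\log(1+e^u)$. Each $\ell(y,\cdot)$ is a translate or reflection of $\ell_0$. We have $\ell_0''=\varsigma(\ell_0')$, where $\varsigma(p)=1$ or $\varsigma(p)=p(1-p)$, respectively.

A *state* is a pair $\sigma=(B,E)$ with $B\ge0$ and $E=\ell_0'(u)\ge0$ for some $u$. We call $E$ its *tag*. For $tB<1$, let $\tau(t)$ be the unique solution of $\tau=t\ell_0'(u+B\tau)$, and put
$$p=\ell_0'(u+B\tau),\qquad V_\sigma=\ell_0(u+B\tau)-\tfrac12Btp^2,\qquad S_\sigma=(tV_\sigma)''.$$
These functions are analytic in $t$. Differentiation gives
$$V_\sigma'=\tfrac12Bp^2,\qquad \tau'=\frac{p}{1-tB\varsigma(p)},\qquad p'=B\varsigma(p)\tau',\qquad S_\sigma=Bp\tau'.\tag{4}$$
Hence each derivative of $S_\sigma$ is a fixed polynomial in $t$, $B$, $p$ and $(1-tB\varsigma(p))^{-1}$. The triple $(t,B,p)$ determines the tag, through
$$E=p(1-Bt)\qquad\text{or}\qquad \operatorname{logit}E=\operatorname{logit}p-Btp.\tag{5}$$

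**Lemma B.1.** *Consider ordered pairs of states $(\sigma^-,\sigma^+)$ with positive entries and $B^-\ne B^+$. The germ of $S_{\sigma^+}-S_{\sigma^-}$ at a point $t\ge0$ with $tB^\pm\le1/2$ is nonzero, and determines the pair.*

*Proof.* For the squared loss, $S_\sigma=BE^2/(1-Bt)^3$. The two poles, together with their coefficients of opposite signs, determine the pair.

For the logistic loss, we show that the functions $S_{\sigma_l}$ of finitely many distinct states are linearly independent. Put $\xi_l=B_l\tau_l$ and $f_l=\operatorname{logit}E_l$. By (4), $tS_{\sigma_l}=(\xi_l^2)'/(2B_l)$. Continuing a linear relation to $t=0$ and integrating gives $\sum_lc_l\xi_l^2=0$ near $0$. We show $c_1=0$. The other coefficients are treated identically.

The function $\xi_l$ is a local inverse of the entire function
$$\Xi_l(\xi)=\xi\,(1+e^{-f_l-\xi})/B_l.$$
Its critical points solve $e^{f_l+\xi}=\xi-1$. They are nonzero, and there are infinitely many by Hadamard's factorization theorem. The corresponding critical values are $t=\xi^2/(B_l(\xi-1))$. Since $\operatorname{Re}\xi=\log|\xi-1|-f_l$, these values tend to infinity and satisfy
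$$B_l\operatorname{Re}t=\log|t|+\log B_l-f_l+1+o(1).$$
Consequently, two distinct states share only finitely many critical values.

Moreover, $\Xi_l$ has no finite asymptotic value. Otherwise $e^{-f_l-\xi}\to-1$ along a path to infinity, which is impossible because the preimage of a small disc around $-1$ has bounded components. An entire function is a covering map away from the closure of its critical and asymptotic values (see Bergweiler and Eremenko, 1995). So $\xi_l$ continues along every path that avoids the critical values of $\Xi_l$.

Choose a critical point $\xi^*$ of $\Xi_1$ whose value is critical for no other $\Xi_l$. Join $0$ to $\xi^*$ by a path whose image under $\Xi_1$ avoids all critical values until its endpoint. This is possible because the excluded set is discrete. Continue the relation along that image. At the endpoint every $\xi_l$ with $l\ne1$ is analytic, whereas $(\xi_1^2)'=2\xi_1/\Xi_1'(\xi_1)$ is unbounded. Hence $c_1=0$. ∎

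For $0<\lambda\le1/2$, let $\Theta_\lambda$ consist of the tuples $\theta=(t,B^-,p^-,B^+,p^+)$ with
$$B^\pm,p^\pm\in[\lambda,1/\lambda],\qquad |B^+-B^-|\ge\lambda,\qquad 0\le tB^\pm\le1/2.$$
For the logistic loss we also require $p^\pm\le1-\lambda$. By (5), $\theta$ specifies two states. Let $J(\theta)$ list the derivatives of $S_{\sigma^+}-S_{\sigma^-}$ at $t$ of orders $0,\ldots,L-2$.

**Lemma B.2.** *There are universal constants $L\ge2$ and $C_1$ such that $|J(\theta)|\ge\lambda^{C_1}$ on $\Theta_\lambda$. Moreover, $|J(\theta)-J(\theta')|\ge\lambda^{C_1}$ whenever $\theta,\theta'\in\Theta_\lambda$ have the same $t$ and $|\theta-\theta'|\ge\lambda$.*

*Proof.* Derivatives of every order are rational in $\theta$, with denominators that do not vanish on any $\Theta_\lambda$. Apply Hilbert's basis theorem to their numerators, and to the numerators of their differences at $\theta$ and $\theta'$. For some $L$, vanishing of the first $L-1$ implies vanishing of all. By Lemma B.1, both quantities in the statement are then positive.

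Their minima over the stated compact sets, capped at $1$, are positive, non-decreasing, semialgebraic functions of $\lambda$. A positive semialgebraic function is bounded below near zero by a power of its argument (Bochnak et al., 1998, §2.6). Enlarging the exponent covers all $\lambda\le1/2$. ∎

## C. Proofs of the Statements in Section 4

The proof of Theorem 4.2 has three parts. Part I describes the curve of one record. Part II bounds accidental coincidences between records. Part III analyzes the algorithm. Throughout, $\kappa$ is large enough to absorb constants, and
$$T=\kappa^5/m\le\kappa^{-195},\qquad R=4\kappa^3T,\qquad \zeta=\kappa^{-40}T.$$
Let $\mathcal E$ be the event that $h$ is regular. All deterministic statements are made on $\mathcal E$.

### Part I: One Record

Fix a record $(x,y)$, drop its index, and write $\ell(u)=\ell(y,u)$. A *breakpoint* is a point of $(0,T)$ where $\phi$ is not analytic. Let $\mathsf b$ be the number of breakpoints.

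The function $\ell\circ h$ is $\kappa^2$-Lipschitz. Comparison with $z=x$ shows that every maximizer $z$ at a time $t\le T$ satisfies $|z-x|\le2\kappa^2T$. It is therefore interior, and the first-order condition gives
$$z-x=t\,\ell'(h(z))\sum_ja_j\vartheta_jw_j.\tag{6}$$
Here $\vartheta_j\in[0,1]$, with $\vartheta_j=1$ if the pre-activation of neuron $j$ at $z$ is positive and $\vartheta_j=0$ if it is negative.

A *face* is a set on which all pre-activations have fixed signs in $\{-,0,+\}$. A *cell* is an open face. Let $F$ be a face containing a maximizer, and extend $h$ affinely to its affine hull. Let $x_F$ be the projection of $x$ onto this hull, $u_F$ the value of the extension at $x_F$, and $g_F$ its tangential gradient. Put
$$\sigma_F=(B_F,E_F)=\big(|g_F|^2,|\ell'(u_F)|\big),\qquad \phi_F(t)=V_{\sigma_F}(t)-\frac{|x-x_F|^2}{2t}.$$
The Lipschitz bound gives $B_F\le\kappa^2$ and $|u_F-h(x)|\le R$.

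**Lemma C.1.** *If all maximizers for $t\le T$ lie in $\mathsf f$ faces, then $\mathsf b\le C\mathsf f^2$. Between consecutive breakpoints, $\phi$ equals one $\phi_F$.*

*Proof.* On the affine hull of $F$, the extended objective is strictly concave. Its maximum is $\phi_F(t)$, attained at $x_F\pm\tau(t)g_F$ with a fixed sign. This point moves monotonically along a line, so it lies in the convex set $F\cap\mathcal X$ for an interval of times. The value $\phi(t)$ is the largest $\phi_F(t)$ among the faces whose interval contains $t$.

The sets $\{t:\phi_F=\phi_{F'}\}$ belong to one family definable in the real exponential field. Members of such a family have a uniformly bounded number of connected components (Wilkie, 1996; van den Dries, 1998). By analyticity, two functions $\phi_F$ either coincide or agree at no more than $C$ points. Every breakpoint is such a point or an endpoint of one of the intervals. ∎

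Let $\pi_j=\langle w_j,x\rangle+b_j$. Call neuron $j$ *near* if $|\pi_j|\le R$, and let $N$ count the near neurons. The other neurons keep their signs within distance $2\kappa^2T$ of $x$, so we may always take $\mathsf f\le3^N$. Let $h_{\rm far}$ be the sum of those other neurons, and put
$$g=\nabla h_{\rm far}(x),\qquad e=\ell'(h_{\rm far}(x)),\qquad v=eg,\qquad q_j=\langle w_j,v\rangle.$$

Suppose $N\le\kappa^{10}$. The near neurons then contribute at most $\kappa^{-189}$ to any gradient. Hence $|g|\le2\kappa$, $|e|\le\kappa$ and $|q_j|\le2\kappa^3$. Also $|\ell'(h(z))-e|\le R$ at each maximizer. By (6),
$$|z-x-tv|\le\kappa^{-187}T,\qquad\text{so}\qquad\big|\langle w_j,z\rangle+b_j-(\pi_j+tq_j)\big|<\zeta/2.\tag{7}$$

The *encounter* of a near neuron is $I_j=\{t\in[0,T]:|\pi_j+tq_j|\le\zeta\}$. Let $\chi$ be the largest number of encounters with a common point. Outside $I_j$, (7) fixes the sign of neuron $j$. Each $\pi_j+tq_j$ enters and leaves $[-\zeta,\zeta]$ at most once, so we may take $\mathsf f\le(2N+1)3^\chi$.

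Call the record *clean* if all of the following hold:

- (a) $N\le\kappa^{10}$ and $\chi\le1$.
- (b) $|q_j|\ge\kappa^{-30}$ whenever $I_j\ne\emptyset$.
- (c) $\operatorname{dist}(w_j,\mathbb Rg)\ge\kappa^{-35}$ for every near neuron.
- (d) The $m$ numbers $|a_j||w_j|$ are $M^{-10}$-separated.

**Lemma C.2.** *For each fixed record, over the randomness of $h$,*
$$\mathbb P(\mathcal E,\text{ not clean})\le C\kappa^{-23},\qquad \mathbb E[\mathsf b;\,\mathcal E,\text{ not clean}]\le C\kappa^{-3},\qquad \mathbb E[\mathsf b;\,\mathcal E]\le C\kappa^{20}.$$

*Proof.* Given $w_j$, neuron $j$ is near with probability at most $\kappa R$. So $N$ is a sum of independent indicators with mean at most $4\kappa^9$, and
$$\mathbb E[9^N;N>\kappa^{10}]\le2^{-\kappa^{10}}\,\mathbb E\,18^N\le2^{-\kappa^{10}}e^{68\kappa^9}\le\kappa^{-30}.$$

Condition on all $w_j$, the set of near neurons, and the biases of the others. This fixes $v$ and every $q_j$. We need only consider outcomes with $N\le\kappa^{10}$, $\max_j|w_j|\le\kappa$ and $|v|\le2\kappa^2$. The near $\pi_j$ are conditionally independent. Their Gaussian densities vary by less than a factor of two on $[-R,R]$, so their conditional densities are at most $1/R$.

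If $l$ encounters meet, then $|\pi_j+tq_j|\le2\zeta$ for all of them at some point of a grid with spacing $\zeta/(2\kappa^3)$. The conditional probability of $\chi\ge l$ is therefore at most
$$3\kappa^{43}(4N\zeta/R)^l\le3\kappa^{43-33l}.$$
Condition (b) fails with conditional probability at most $2N(\kappa^{-30}T+\zeta)/R\le\kappa^{-23}$.

For (c), drop the conditioning. When $j$ is near, $g=\sum_{j'\ne j}a_{j'}w_{j'}\mathbb 1(\pi_{j'}>R)$, and this sum is independent of neuron $j$. Projecting $w_j$ on a unit vector orthogonal to the sum bounds the failure probability by $m\cdot\kappa R\cdot\kappa^{-34}=4\kappa^{-25}$.

For (d), the probability that $|w_j|$ lies in an interval of length $\gamma$ is at most $2d^{3/2}\kappa\gamma$. To see this, split according to a coordinate of size at least $|w_j|/\sqrt d$, and integrate over that coordinate. A union bound over pairs shows that (d) fails with probability at most $M^{-6}$.

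These estimates give the first claim. For the other two, use $\mathsf b\le C9^N$ when $N>\kappa^{10}$ and $\mathsf b\le C\kappa^{20}9^\chi$ otherwise, and sum over $\chi$. ∎

**Lemma C.3.** *Let the record be clean. Its breakpoints in $[T/8,7T/8]$ lie in encounters and are $M^{-3}$-separated. Let $I_j$ meet this interval, and put $\alpha=\operatorname{sign}(e)\,a_j|w_j|$.*

- *If $\alpha>0$, then $I_j$ contains exactly one breakpoint, at which $B$ increases.*
- *If $\alpha<0$, then $I_j$ contains exactly two. The successive values satisfy $B_0>B_*<B_1$ and (3).*

*At each such breakpoint, $(t,B^-,p^-,B^+,p^+)\in\Theta_{M^{-2}}$.*

*Proof.* By (7), every maximizer lies in the cell containing $x+tv$, unless $|\pi_j+tq_j|\le\zeta/2$ for some $j$. So breakpoints occur only in the middle halves of encounters. Encounters are disjoint, hence breakpoints in different encounters are at least $\zeta/(4\kappa^3)\ge M^{-3}$ apart.

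By (b), $I_j$ has length at most $2\kappa^{-10}T$, so it lies in $(T/10,T)$. Replacing $(h,y)$ by $(-h,-y)$ if necessary, assume $e>0$. Put $\nu=\operatorname{sign}(q_j)w_j/|w_j|$ and $r=|\pi_j|/|w_j|$. For $t\in I_j$, every other neuron has a fixed nonzero sign near the maximizers. There,
$$h(z)=u_0+\langle g_0,z-x\rangle+\alpha\big(\langle\nu,z-x\rangle-r\big)_+,\qquad|g_0-g|\le\kappa^{-189}.$$
Let $\beta=\langle g_0,\nu\rangle$. We index the faces before, on and beyond the hyperplane by $0$, $*$ and $1$. Then
$$u_*=u_0+\beta r,\quad B_*=B_0-\beta^2,\qquad u_1=u_0-\alpha r,\quad B_1=B_*+(\beta+\alpha)^2.$$

Condition (b) gives $\langle g,\nu\rangle\ge\kappa^{-32}$ and $e\ge\kappa^{-32}/2$. Condition (c) then shows that the component of $g$ orthogonal to $\nu$ has norm at least $\kappa^{-68}$. Consequently,
$$\kappa^{-33}\le\beta\le\kappa,\qquad \sqrt{B_*}\ge\kappa^{-69},\qquad \kappa^{-35}/M\le|\alpha|\le\kappa^{-199}.$$
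Since $r=t_j\langle v,\nu\rangle$ at the midpoint $t_j$ of $I_j$, we also have
$$\kappa^{-32}T\le r\le2\kappa^2T,\qquad |u_0|\le\log\kappa+R,\qquad \ell'(u_0)\ge\kappa^{-32}/3.\tag{8}$$

For each of the three faces, $p_F=\ell'(u_F+B_Ftp_F)$ is within $2R$ of $\ell'(u_0)$. Subtracting the equations for $p_0$ and $p_1$ gives
$$|p_1-p_0|\le|\alpha|r+t|B_1-B_0|p_1+tB_0|p_1-p_0|.$$
Thus (8) implies, for all $t\le T$,
$$\kappa^{-33}\le p_F\le\kappa,\qquad |p_1-p_0|\le10|\alpha|\kappa^2T.\tag{9}$$

*Case $\alpha>0$.* No maximizer lies on the hyperplane, since the directional derivatives of the objective along $\pm\nu$ there sum to $\alpha\ell'>0$. So $\phi$ equals $\phi_0$ or $\phi_1$ at each point of $I_j$. By (4) and (9),
$$2(\phi_1-\phi_0)'=B_1p_1^2-B_0p_0^2\ge2\alpha\beta p_1^2-20\alpha\kappa^5T>0.$$
The continuous function $\phi$ starts on $\phi_0$ and ends on $\phi_1$, so it switches exactly once. At the switch, $B$ increases by $2\alpha\beta+\alpha^2\ge M^{-2}$.

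*Case $\alpha<0$.* By (6), a maximizer before, on or beyond the hyperplane must satisfy, respectively,
$$\tau_0(t)<\frac r\beta,\qquad \frac r\beta\le\tau_*(t)\le\frac r{\beta+\alpha},\qquad \tau_1(t)>\frac r{\beta+\alpha}.$$
All three functions $\tau_F$ increase strictly. We have $u_0+B_0\tau=u_*+B_*\tau$ at $\tau=r/\beta$, so $\tau_0$ and $\tau_*$ reach this value at the same time $t_{\rm in}$. Likewise, $\tau_*$ and $\tau_1$ reach $r/(\beta+\alpha)$ at the same time $t_{\rm out}>t_{\rm in}$.

The three cases therefore occur exactly for $t<t_{\rm in}$, for $t\in[t_{\rm in},t_{\rm out}]$, and for $t>t_{\rm out}$. Both times lie in $I_j$, since the maximizer starts before the hyperplane and ends beyond it. As $\tau_*'\le2\kappa$,
$$t_{\rm out}-t_{\rm in}\ge r|\alpha|/(2\kappa\beta^2)\ge M^{-3}.$$
The two changes of $B$ are $-\beta^2$ and $(\beta+\alpha)^2$, which proves (3).

Membership in $\Theta_{M^{-2}}$ follows from the displayed bounds, together with $|h|\le\log\kappa$ for the logistic loss. By Lemma B.1, each transition is a true breakpoint. ∎

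**Lemma C.4.** *For each fixed record, the following holds outside an event of probability $\kappa^{-30}$. If $h$ is regular and the record is clean and exposed, then for every unit vector $u$ there is a near neuron with*
$$ea_j<0,\qquad-\pi_j/q_j\in[0.3T,0.7T],\qquad|\langle w_j,u\rangle|\ge\kappa^{-2}.$$

*Proof.* The second exposure condition does not involve the perturbation, so assume it holds. Fix a sign, a unit vector $u'$, and a vector $v'$ with $1/(2\kappa)\le|v'|\le2\kappa^2$. Consider a neuron of that sign supplied by Definition 4.1. With probability at least $1/2$,
$$|\langle w_j,u'\rangle|\ge\frac s{100},\qquad \frac{s|v'|}{100}\le|\langle w_j,v'\rangle|\le4|v'|,\qquad|\langle w_j-\bar w_j,x\rangle|\le2s.$$
Given such a $w_j$, the density of $\pi_j$ on $[-s,s]$ is at least $1/(Cs)$. Hence $-\pi_j/\langle w_j,v'\rangle\in[0.4T,0.6T]$ with conditional probability at least $T/(C\kappa)$. By independence, all of these at least $m/\kappa$ neurons fail with probability at most $e^{-\kappa^3/C}$.

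Take a union bound over both signs and over $\kappa^{-10}$-nets of $u'$ and $v'$, which have $\kappa^{O(d)}$ points. For a clean exposed record, $1/(2\kappa)\le|v|\le2\kappa^2$. Replacing $(u,v)$ by the nearest net points changes each inner product by at most $\kappa^{-9}$. The neuron found thus has the three properties. It is near because $|\pi_j|\le T|q_j|\le R$. ∎

### Part II: Coincidences Are Unlikely

We now fix the model and use the randomness of the record.

**Lemma C.5.** *Fix a regular model, $t_0\in[0,T]$, $E_0\in\mathbb R$ and $\gamma>0$. For an $M$-diffuse record, each of the following events has probability at most $M^6\gamma$:*

- *The record is clean, and has a breakpoint in $[T/8,7T/8]$ within $\gamma$ of $t_0$.*
- *The record is clean, and a tag adjacent to one of its breakpoints in $[T/8,7T/8]$ is within $\gamma$ of $E_0$.*

*Proof.* The *type* of an encounter consists of $j$, the sign of $e$, and the cell before the hyperplane. It fixes $g_0$, $\nu$, $\alpha$ and the affine functions $u_0(x)$ and $r(x)$, whose gradients are $g_0$ and $-\nu$.

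Fix $y$, and let $x$ vary on a coordinate line. The vector $g$ takes at most $m+1$ values. For each value, all points $x+tv$ lie in one affine plane, which meets at most $m^2$ cells. So at most $4m^4$ types occur on the line. For a given type, consider the smallest interval containing the clean points at which it occurs. The inequalities (8) hold throughout this interval by monotonicity, and hence so does (9).

A breakpoint is a zero of one of the functions
$$H(x,t)=\beta\tau_0-r,\qquad(\beta+\alpha)\tau_1-r,\qquad(\phi_1-\phi_0)/\alpha.$$
We have $|\nabla_x\tau_F|\le2\kappa T$ and $\nabla_x\phi_F=p_Fg_F$ for $F\in\{0,1\}$. By (9), $\nabla_xH$ equals $\nu+O(\kappa^3T)$ in the first two cases and $p_1\nu+O(\kappa^3T)$ in the third. In all cases $|\partial_tH|\le2\kappa^3$.

Along a coordinate in which $\nu$ has size at least $d^{-1/2}$, the function $H(\cdot,t_0)$ is therefore monotone, with slope of size at least $\kappa^{-34}$. A breakpoint within $\gamma$ of $t_0$ forces $|H(x,t_0)|\le2\kappa^3\gamma$. This confines that coordinate to an interval of length $4\kappa^{37}\gamma$.

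A tag equals $\ell'(u_F(x))$, where $u_F$ is affine with gradient of norm at least $\kappa^{-69}$. In the relevant range, $\ell''\ge1/(11\kappa)$. Along a suitable coordinate, the tag is thus monotone with slope of size at least $\kappa^{-71}$. The second event confines that coordinate to an interval of length $2\kappa^{71}\gamma$.

In each case, split the event according to the chosen coordinate and condition on the rest of the record. The probability is at most $d\cdot4m^4\cdot3\cdot M\cdot2\kappa^{71}\gamma\le M^6\gamma$. ∎

### Part III: The Algorithm

Let $\Psi(t)=\sum_it\phi_i(t)$. From the answers $\widetilde Q$, define
$$\widehat\Psi(t)=n\max_\rho\{t\widetilde Q(\rho)-\rho\},$$
where the maximum is over the queried radii. Since $\rho_t\le2\kappa^4T^2$, equation (1) gives $|\widehat\Psi-\Psi|\le2n\eta$ on $(0,T]$.

Take $L$ and $C_1$ from Lemma B.2. Set $\lambda=M^{-30}$, $\omega=M^{-C_2}$ and $\eta=\omega^{L+2}$, where $C_2$ is a sufficiently large universal integer. In particular, $10\sqrt\omega\le\lambda^{C_1}$. Let $\Delta_\omega$ be the forward difference with step $\omega$. For $o\in\{1,2L\}$, define
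$$\mathsf D_o\Psi(t)=\Big(\omega^{-l}\big[\Delta_\omega^l\Psi(t+o\omega)-\Delta_\omega^l\Psi(t-(o+l)\omega)\big]\Big)_{l=2}^L.$$

By Lemma C.1 and (4), the derivatives of $\Psi$ of orders $2,\ldots,L+1$ are bounded by $M^C$ between breakpoints. The same holds for a sum over any subset of the records. The mean value theorem gives two facts:

- **(F1)** If no breakpoint is within $(o+L)\omega$ of $t$, then $|\mathsf D_o\Psi(t)|\le M^C\omega$.
- **(F2)** If exactly one is, and it is within $o\omega$ of $t$, then $\mathsf D_o\Psi(t)$ is within $M^C\omega$ of its vector $J(\theta)$.

Replacing $\Psi$ by $\widehat\Psi$ adds an error of at most $\omega$. We choose $C_2$ so that all errors of the form $M^C\omega$ together stay below $\sqrt\omega/2$.

**Algorithm 1 (Server-side reconstruction).**

1. *Detect.* Scan $t\in\omega\mathbb Z\cap[T/4,3T/4]$ from left to right. Keep $t$ if $|\mathsf D_1\widehat\Psi(t)|\ge\sqrt\omega$ and no point within $4L\omega$ has been kept.
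2. *Read.* For each kept $t$, search an $\omega$-mesh of the tuples in $\Theta_\lambda$ with this $t$, $B^\pm\le2\kappa^2$ and $p^\pm\le\kappa$. If some tuple satisfies $|J(\theta)-\mathsf D_{2L}\widehat\Psi(t)|\le\sqrt\omega$, choose one. Store $t$ and its two states, computed by (5), as a *link*.
3. *Chain.* Join two links if a tag of one is within $2\kappa\lambda$ of a tag of the other. Sort each connected component by $t$.
4. *Identify.* In each component, take every link at which $B$ decreases, together with the next link if there is one. Evaluate the right side of (3), and select the neuron with the closest $|a_j||w_j|$.
5. *Solve.* If the selected $w_j$ satisfy $\sum_jw_jw_j^\top\succeq\kappa^{-4}I$, output the least-squares solution $\widehat x$ of the equations $\langle w_j,z\rangle+b_j=0$. Take any selected $j$ and any tag $E$ of the component. Output $\widehat y=\operatorname{sign}(a_j)$ for the logistic loss, and $\widehat y=h(\widehat x)+\operatorname{sign}(a_j)E$ for the squared loss.

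Each search has fixed dimension, so the number of operations is polynomial in $M$.

*Proof of Theorem 4.2.* **Good records.** Let $\Psi_{-i}=\Psi-t\phi_i$, and let $\mathsf b_{-i}$ count the breakpoints of the other records. Consider the scanned points $t$ within $2L\omega$ of those breakpoints. Let $\Sigma_i$ collect the tags of all mesh tuples at such points that satisfy
$$|J(\theta)-\mathsf D_{2L}\Psi_{-i}(t)|\le2\sqrt\omega.$$
By Lemma B.2, the tuples at one $t$ are within $\lambda$ of each other. On the search box, (5) is $O(1)$-Lipschitz in $(B,p)$. So $\Sigma_i$ is covered by $C\mathsf b_{-i}$ intervals of length $\kappa\lambda$. This set depends neither on record $i$ nor on the errors in the answers.

Call record $i$ *good* if it is clean and each of its breakpoints in $[T/8,7T/8]$ has two properties. It is more than $10L\omega$ from every breakpoint of another record, and both adjacent tags are more than $3\kappa\lambda$ from $\Sigma_i$. Condition on the model and the other records, apply Lemma C.5, and then use Lemma C.2. This gives
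$$\mathbb P(\mathcal E,\ i\text{ clean but not good})\le CM^6\kappa\lambda\;\mathbb E[\mathsf b_{-i};\mathcal E]\le M^{-20}.\tag{10}$$

**A good record has its own component.** By (F1), every kept point is within $2L\omega$ of a breakpoint. Consider a breakpoint of a good record in $[T/4+\omega,3T/4-\omega]$. By (F2) and Lemmas B.2 and C.3, a neighboring grid point passes the threshold in Step 1. Since the breakpoint is isolated, exactly one point near it is kept.

At this point (F2) applies with $o=2L$. As $J$ is $\kappa^C$-Lipschitz on the search box, Step 2 finds a tuple. By Lemma B.2, its states are within $\kappa\lambda$ of the true ones. A breakpoint near an end of the scanned interval is either read in the same way or omitted. The links of the record therefore come from consecutive breakpoints. Consecutive breakpoints share a state, so Step 3 joins these links.

Any other link lies within $2L\omega$ of another record's breakpoint, and so more than $8L\omega$ from those of record $i$. Applying (F1) to $t\phi_i$ shows that its tags belong to $\Sigma_i$. It cannot be joined to a link of record $i$. Hence the links of record $i$, if there are any, form exactly one component.

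**Its output is accurate.** By Lemma C.3, $B$ decreases only when the maximizer enters a hyperplane, and the next link is the exit. Step 4 evaluates (3) with error at most $2\sqrt{2\kappa\lambda}<M^{-10}/2$. By (d), it selects the correct neuron.

At most $\kappa^{10}$ neurons are selected, and each has $|\pi_j|\le R$. Whenever Step 5 produces an output,
$$|\widehat x-x|\le\kappa^2\cdot\kappa^5R=4\kappa^{15}/m.$$
Selected neurons satisfy $\operatorname{sign}(a_j)=-\operatorname{sign}(e)$. For the logistic loss, this sign is $y$. For the squared loss, $y=u_F+\operatorname{sign}(a_j)E_F$, so
$$|\widehat y-y|\le\kappa|\widehat x-x|+R+\kappa\lambda.$$
The total error is at most $\kappa^{17}/m\le m^{-0.9}$. If the record is also exposed, then outside the event of Lemma C.4 the test in Step 5 succeeds.

**Counting failures.** By Lemmas C.2 and C.4 and by (10), the expected number of missed exposed records on $\mathcal E$ is at most $Cn\kappa^{-23}$.

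Every output not accounted for above comes from a component containing a link near a breakpoint of a record that is not good. Each breakpoint accounts for $O(1)$ links, and a clean record has at most $C\kappa^{20}$ breakpoints. By Lemma C.2 and (10), the expected number of these outputs on $\mathcal E$ is at most $Cn\kappa^{-3}$.

By Markov's inequality, the probability that $\mathcal E$ holds and either count exceeds $n/\kappa$ is at most $C\kappa^{-2}\le1/\kappa$. ∎

*Proof of Corollary 4.3.* The function $U$ is non-decreasing, and
$$\sup_\rho\{U(\rho)-\rho/t\}=\frac1K\sum_k\sup_{\rho_k}\{Q_k(\rho_k)-\rho_k/t\}=\frac1n\sum_i\phi_i(t).$$
The supremum is attained at the average of the clients' optimal radii. These are the only properties of $Q$ used above. ∎

## D. Proofs of the Statements in Section 5

*Proof of Theorem 5.1.* Put $k=nd$ and $t_l=\kappa^{-8}(1+l/k)/2$ for $l=1,\ldots,k$. For a record $(x,y)$, let $\mathcal L(z)=\ell(y,h(z))$. Its gradient is bounded by $\kappa^2$ and is $\kappa^4$-Lipschitz. The maximizer at time $t_l$ is therefore the unique solution of $z=x+t_l\nabla\mathcal L(z)$, and $|z-x|\le\kappa^{-6}$. By contraction, it is $\kappa^C$-Lipschitz in $a$.

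Fix $D\ne D'$ and define
$$F_l(a)=\sum_{D}\phi(t_l)-\sum_{D'}\phi(t_l).$$
By the envelope theorem, $\nabla F_l$ is a linear combination of the vectors $\varphi(z)$ at the maximizers. Each coefficient is a difference of multiplicities times $\partial_u\ell$. In particular, $DF$ is $M^C$-Lipschitz on $\{|a|\le\kappa\}$.

**The Jacobian is well conditioned.** Suppose all records satisfy the gradient condition. Then $|\nabla\mathcal L(z)|\ge1/(2\kappa)$ at every maximizer, and so $|\partial_u\ell|\ge1/(2\kappa^3)$. The maximizers of distinct record–time pairs are separated:

- Different features give distance at least $1/(2\kappa)$.
- One record at two times gives distance at least $|t_l-t_{l'}|/(4\kappa)$, by subtracting the fixed-point equations.
- Equal features with opposite labels move $h$ in opposite directions, each by at least $|z-x|^2/(2t_l)\ge\kappa^{-10}/16$. This gives distance at least $\kappa^{-12}/8$.

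There are at most $2n^2d$ such points, so the Gram assumption applies. Some multiplicity differs between $D$ and $D'$. Hence the $k\times m$ matrix $DF$ has $k$-th singular value at least $M^{-4}$.

Choose $k$ columns with maximal absolute determinant. By Cramer's rule, every column is a combination of these with coefficients of size at most one. This square submatrix therefore has smallest singular value at least $M^{-4}/\sqrt{km}\ge M^{-6}$.

**The curves are rarely close.** All optimal radii $\rho_{t_l}$ lie in $[\kappa^{-19},1/2]$. If the two curves are $2\eta$-close at the stated radii, then (1) gives $|F|\le M^C\eta$.

Fix the $k$ columns, and condition on the remaining coordinates of $a$. Divide the resulting slice of $\{|a|\le\kappa\}$ into $M^{Ck}$ convex pieces, on each of which $DF$ varies by at most $M^{-6}/2$. If the submatrix has smallest singular value at least $M^{-6}$ somewhere in a piece, then
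$$|F(a)-F(a')|\ge\tfrac12M^{-6}|a-a'|$$
throughout that piece. Its subset $\{|F|\le M^C\eta\}$ then has diameter at most $M^C\eta$.

Sum over the pieces and the at most $m^k$ choices of columns, and use the density bound. The pair $(D,D')$ violates the theorem with probability at most $(M^C\eta)^k$. Since $|\mathcal U|\le(3\kappa)^d$, there are at most $(6\kappa)^{2k}$ pairs. A union bound completes the proof once the exponent defining $\eta$ is large enough. ∎

**An example satisfying the Gram assumption.** Let $\Gamma$ be a smooth map from $\mathcal X$ into a unit ball of dimension at most $\kappa$, with $|\Gamma(z)-\Gamma(z')|\ge|z-z'|/\kappa$. Let
$$\varphi_j(z)=m^{-1/2}\big(\langle w_j,\Gamma(z)\rangle+b_j\big)_+^2,$$
with independent $w_j$ uniform on the sphere and $b_j$ uniform on $[-2,2]$.

Take $N$ points that are $r$-separated, with $r\le1$, and a unit coefficient vector. Index the points so that $c_1^2\ge1/N$. With probability at least $1/2$ over $w$, all other projections $\langle w,\Gamma(z_l)\rangle$ are at least $r'=r/(CN\kappa^2)$ from the first. For $b$ within $r'$ of $-\langle w,\Gamma(z_1)\rangle$, the linear combination is then a quadratic polynomial plus $c_1$ times a translate of $b_+^2$. By rescaling, its squared integral is at least $c_1^2r'^5/C$.

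So the expected Gram matrix has smallest eigenvalue at least $r'^5/(CN)$. By Hoeffding's inequality and a net, the empirical kernel converges uniformly at rate $O(\sqrt{\kappa\log m/m})$. The assumption thus holds with high probability for $m$ and $M$ polynomial in $n$ and $\kappa$.

## E. Proofs of the Statements in Section 6

For a bounded upper semi-continuous loss and $\rho>0$, strong duality (Blanchet and Murthy, 2019) states that
$$Q(\rho)=\inf_{\gamma\ge0}\{\gamma\rho+\Phi(\gamma)\},\qquad\Phi(\gamma)=\frac1n\sum_i\sup_z\Big\{\ell(y_i,h(z))-\frac\gamma2|z-x_i|^2\Big\}.$$

*Proof of Theorem 6.1.* Let $\gamma_l=(1+1/n)^{l-1}/(n\rho_1)$ for $l\le G$, so that $\gamma_G\ge1/\rho_0$. Since the loss lies in $[0,1]$, the infimum may be restricted to $\gamma\le1/\rho$. Rounding $\gamma$ up to the grid then costs at most $1/n$.

Consider the increments $\Phi(\gamma_l)-\Phi(\gamma_{l+1})$, with $\Phi(\gamma_{G+1})$ defined as $0$. Each record contributes a non-negative vector with sum at most $1/n$. The sums of increments over all dyadic blocks therefore have $\ell_1$-sensitivity at most $2\Lambda/n$, where $\Lambda=1+\log_2G$. Adding independent Laplace noise of scale $2\Lambda/(n\epsilon)$ to them is $\epsilon$-differentially private.

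There are fewer than $2G$ blocks, and each $\Phi(\gamma_l)$ is a sum of at most $\Lambda$ of them. With probability at least $1-\delta$, all resulting estimates $\widetilde\Phi_l$ have error at most $\Delta=2\Lambda^2\log(2G/\delta)/(n\epsilon)$. The function
$$Q^{\rm priv}(\rho)=\Delta+\min_l\{\gamma_l\rho+\widetilde\Phi_l\}$$
has the required properties. ∎

*Proof of Remark 6.2.* By duality, $Q$ is concave and non-decreasing, with values in $[0,1]$. Its slope on $[\rho,2\rho]$ is therefore at most $1/\rho$. Concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ admit a uniform $\eta$-net of size $\exp(O(\eta^{-1/2}))$ (Bronshtein, 1976). The client rescales each dyadic interval of radii and answers according to the nearest member of this net. Each of the $O(\log(2\rho_1/\rho_0))$ intervals discloses $O(\eta^{-1/2})$ bits. ∎
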